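\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{observation}{Observation}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Av}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\T}{\mathsf{T}}

\title{Optimal tomography of typical marginals of a large system\\ via Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu showed that random Pauli measurements on $\mathcal{O}(10^k\eps^{-2}\log(2\binom nk))$ copies of an $n$-qubit state determine all of its $k$-qubit marginals to trace-norm error $\eps$. The base $10$ is optimal for single-qubit measurements, and even joint measurements need $\Omega(4^k/\eps^2)$ copies. We determine how far these costs fall if a small constant fraction of the marginals may be wrong. For large $n$ and small $\eps$, the sample complexity is $\Theta(k2^k/\eps^2)$, with no assumption on the state. The upper bound uses the same Pauli measurements and polynomial-time post-processing, and holds once $n$ exceeds a constant times the square of the number of copies. The lower bound holds for joint measurements and every $n\ge k$. In this regime, Pauli measurements are therefore optimal among all measurements, up to a factor independent of $k$. With inefficient post-processing, $2^k\,\mathrm{poly}(k/\eps)$ copies already suffice for $n$ of order $k^3/\eps^2$. Finally, at fixed small error, single-qubit measurements attain $2^{k+o(k)}$ copies if and only if $n/k\to\infty$.
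\end{abstract}

\section{Introduction}

Experiments on many qubits usually aim at the few-qubit marginals of a state, since the full density matrix is out of reach. A natural benchmark for the cost of learning a $k$-qubit marginal is the cost of tomography of an isolated $k$-qubit system.

That cost depends on the measurements allowed. For trace-norm error $\eps$, joint measurements of all copies need $\Theta(4^k/\eps^2)$ copies \cite{HHJ,OW}. Measurements of one copy at a time need $\Theta(8^k/\eps^2)$ \cite{KRT,HHJ,CHL}. For measurements of one qubit at a time, Yu \cite{Yu} improved the bound of \cite{GKKT} to $\mathcal{O}(10^k/\eps^2)$ using Pauli measurements. Acharya, Dharmavarapu, Liu and Yu \cite{ADLY} later proved the lower bound $\Omega(10^k/(\sqrt k\,\eps^2))$ for all adaptively chosen single-qubit measurements.

In \emph{quantum overlapping tomography}, due to Cotler and Wilczek \cite{CW}, one data set must yield all $k$-qubit marginals of an $n$-qubit state. Yu \cite{Yu} solved this problem, with failure probability $\delta$, by random Pauli measurements on $\mathcal{O}(10^k\eps^{-2}\log(\binom nk/\delta))$ copies. He also showed that for constant $k$, joint measurements can save only a constant factor.

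All the lower bounds above apply to overlapping tomography, because a hard state can be placed on one set of $k$ qubits. Such an example says nothing about the other marginals. By monogamy of entanglement, most marginals of a large system cannot be generic $k$-qubit states. Moreover, Yu's scheme records outcomes on the $n-k$ qubits outside each marginal, which his estimator for that marginal does not use. We show that these outcomes reduce $10^k$ to $k2^k$ for most marginals of every sufficiently large system, and that no measurement does better.

\subsection{Our results}

\begin{prob}[Typical overlapping tomography]\label{prob}
Given $N$ copies of an unknown $n$-qubit state $\rho$, output a description of density matrices $\sigma_S$, one for each $S\subseteq[n]$ with $|S|=k$, such that
\[
\Pr\big[\|\rho_S-\sigma_S\|_1\le\eps\big]\ge1-\delta .
\]
The probability is over the procedure and an independent, uniformly random $S$. How large must $N$ be for this to hold for every $\rho$?
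\end{prob}

Throughout, $\eps,\delta\in(0,1)$. By Markov's inequality, with probability at least $1-\sqrt\delta$ a solution is accurate on all but a $\sqrt\delta$ fraction of the marginals. The state is arbitrary; only the choice of marginal is random.

To our knowledge, the best previous bound for Problem~\ref{prob} with Pauli measurements and constant $\delta$ is the $\mathcal{O}(10^k/\eps^2)$ implied by \cite{Yu}. Shadow tomography with joint measurements \cite{Aar,GPSTW}, applied to a net of $k$-qubit observables, gives bounds of order at least $4^k$. Our main result is the following.

\begin{thm}\label{main}
There are absolute constants $C,c,\eps_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $N=\lceil Ck2^k/(\delta\eps^2)\rceil$ and $n\ge30N^2/\delta$. Then Algorithm~\ref{alg} solves Problem~\ref{prob} by random Pauli measurements on $N$ copies, in time $\mathrm{poly}(n,N)$.
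\item[(b)] Let $1\le k\le n$, $\eps\le\eps_0$ and $\delta\le1/10$. Then Problem~\ref{prob} requires at least $ck2^k/\eps^2$ copies, even with joint measurements.
\end{enumerate}
\end{thm}

For fixed $\eps,\delta$ and large $k$, this is far fewer copies than joint measurements need for an isolated $k$-qubit state. It is also far fewer than $3^k$, so most Pauli settings on a given set $S$ never occur in the data. The factor $k$ has no classical counterpart: a marginal of a distribution on bits can be learned from $\mathcal{O}(2^k/\eps^2)$ samples.

To state the algorithm, give $n$-tuples of Hermitian $2\times2$ matrices the real inner product
\begin{equation}\label{ip}
\langle a,b\rangle=\frac1n\sum_{i=1}^n\tr(a_ib_i).
\end{equation}
We regard an array $A=(a_{t,i})_{t\le N,\,i\le n}$ as the linear map on $\mathbb{R}^N$ whose $t$-th column is the tuple $a_t=(a_{t,i})_i$. Thus $(A^\T B)_{ts}=\langle a_t,b_s\rangle$. A norm without a subscript is the operator norm.

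\begin{algorithm}[ht]
Measure every qubit of each of the $N$ copies in an independent, uniformly random Pauli basis\;
Form the array $Y$ with entries $y_{t,i}=3\Pi_{t,i}-I$, where $\Pi_{t,i}$ is the projector observed on qubit $i$ of copy $t$\;
Find an array $V=(v_{t,i})$ of single-qubit density matrices with $\|Y-V\|\le4$ and $\|(Y-V)^\T Y\|\le11$ (if none is found, take $v_{t,i}=I/2$)\;
Output $V$, which describes $\sigma=\frac1N\sum_{t}v_{t,1}\otimes\cdots\otimes v_{t,n}$ and its marginals $\sigma_S$\;
\caption{Typical overlapping tomography by Pauli measurements}\label{alg}
\end{algorithm}

Step 1 is the measurement of \cite{Yu}, and Step 3 is a semidefinite program. The estimates are automatically consistent, being marginals of one state.

Theorem~\ref{main}(a) needs $n$ exponential in $k$. If we give up efficient post-processing and the exact prefactor, much smaller systems suffice.

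\begin{thm}\label{small}
With unrestricted classical post-processing, random Pauli measurements solve Problem~\ref{prob} with the following numbers of copies.
\begin{enumerate}
\item[(a)] $\mathcal{O}\big(2^kk^3(\eps\delta)^{-6}\log\frac{2k}{\eps\delta}\big)$, if $n\ge C'k^3/(\eps\delta)^2$, where $C'$ is an absolute constant.
\item[(b)] $2^{k+o(k)}$, if $\eps,\delta$ are fixed, $k\to\infty$ and $n/k\to\infty$.
\end{enumerate}
\end{thm}

The condition $n/k\to\infty$ cannot be dropped. By an \emph{adaptive single-qubit scheme} we mean one that processes the copies one after another and measures each qubit once, with a POVM that may depend on all earlier outcomes.

\begin{thm}\label{converse}
For every $\Lambda\ge1$ there are $\gamma>0$ and $k_0$ such that the following holds. If $k\ge k_0$, $k\le n\le\Lambda k$ and $\eps,\delta\le1/10$, every adaptive single-qubit scheme for Problem~\ref{prob} uses at least $(2+\gamma)^k$ copies.
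\end{thm}

The closest earlier work on pooling data across marginals is that of Wang, Dechant, Patel and Tura \cite{WDPT}. They showed numerically that semidefinite compatibility constraints reduce shot noise in overlapping tomography. Rouz\'e and Stilck Fran\c{c}a \cite{RF} obtained polynomial dependence on the locality, under structural assumptions on the state.

Our starting point is an idea of Brand\~ao and Harrow \cite{BH1,BH2}: conditioning on measurement outcomes makes a typical small set of qubits nearly a product. This structural fact does not yet give an estimator, because the conditional states are unknown and each is observed only once, through noise of constant size. Theorem~\ref{main}(a) rests on showing that they need not be recovered. Any array that satisfies the two constraints in Step 3 gives nearly the same marginals.

\section{Preliminaries}

We write $\|\cdot\|_p$ for the Schatten $p$-norm, $|\cdot|$ for the length of a vector, and $\Av_S$ for the average over $k$-subsets of $[n]$. For single-qubit matrices $a_i$, we put $a_S=\bigotimes_{i\in S}a_i$. We use the inequality $\|A\|_1\le2^{k/2}\|A\|_2$ on $k$ qubits, and
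\begin{equation}\label{ptr}
\big\|\tr_T[O(A\otimes I)]\big\|\le\|O\|\,\|A\|_1\qquad\text{for $A$ acting on $T$}.
\end{equation}

Let $P=(P_1,P_2,P_3)$ be the Pauli matrices. Measure one copy of $\rho$ as in Step 1, and let $b_i$ be the Bloch vector observed on qubit $i$. The matrices
\[
y_i=\tfrac12(I+3b_i\cdot P)
\]
are the usual snapshots of \cite{GKKT,HKP}. They have eigenvalues $2$ and $-1$, and $\E y_S=\rho_S$ for every $S$. Since $\|y_S\|_2^2=5^k$, averaging $N$ snapshots gives expected trace-norm error at most $(10^k/N)^{1/2}$, which is the rate in \cite{Yu}.

Let $\mathcal{F}_i$ denote the bases and outcomes on qubits $1,\dots,i$, and define
\[
u_i=\E[y_i\mid\mathcal{F}_{i-1}],\qquad w_i=y_i-u_i=\tfrac12\,\xi_i\cdot P .
\]
These matrices depend on $\rho$ and are used only in the analysis.

\begin{observation}\label{noise}
Each $u_i$ is a density matrix, and
\[
\E[\xi_i\mid\mathcal{F}_{i-1}]=0,\qquad
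\E[\xi_i\xi_i^\T\mid\mathcal{F}_{i-1}]\le3I,\qquad
\|w_i\|_1=|\xi_i|\le4,\qquad\|w_i\|_2^2\le8 .
\]
\end{observation}
\begin{proof}
The matrix $u_i$ is the state of qubit $i$ conditioned on $\mathcal{F}_{i-1}$. If $r_i$ is its Bloch vector, then $\xi_i=3b_i-r_i$. The basis on qubit $i$ is uniform and independent of $\mathcal{F}_{i-1}$, so $\E[b_ib_i^\T\mid\mathcal{F}_{i-1}]=I/3$. All claims follow.
\end{proof}

We also need the uniform smoothness inequality of Ricard and Xu \cite{RX}, in the form given in \cite[Proposition 4.3]{HNTW}.

\begin{lem}\label{smooth}
Let $p\ge2$ and put $\tn X=(\E\|X\|_p^2)^{1/2}$. If random matrices $X,D$ of the same size satisfy $\E[D\mid X]=0$, then
$\tn{X+D}^2\le\tn X^2+(p-1)\tn D^2$.
\end{lem}

\section{The Structure of Typical Marginals}

Expand $y_S=\bigotimes_{i\in S}(u_i+w_i)$ according to the number of noise factors:
\begin{equation}\label{expand}
\rho_S=\sum_{j=0}^k\E y_S^{(j)},\qquad
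y_S^{(j)}=\sum_{T\subseteq S,\ |T|=j}w_T\otimes u_{S\setminus T}.
\end{equation}
The terms with $j\ge1$ need not have mean zero, because $u_i$ depends on the noise at earlier qubits. Their means are nevertheless small for most $S$.

\begin{lem}\label{structure}
Let $n\ge2k$ and $\lambda=34\sqrt{k/n}$. For every $\rho$ and $1\le j\le k$,
\[
\Av_S\big\|\E y_S^{(j)}\big\|_1\le\binom kj\lambda^j .
\]
\end{lem}

Keeping only $j=0$ in \eqref{expand} gives a de Finetti theorem of the kind in \cite{BH1,BH2}. Keeping further terms allows a few exceptional sites, in the spirit of Renner's exponential de Finetti theorem \cite{Ren}. The proof is a martingale version of the matrix hypercontractivity argument of Ben-Aroya, Regev and de Wolf \cite{BRW}.

\begin{proof}
Fix $p\ge2$. For $J\subseteq[n]$ with $|J|=m$ and $j\ge0$, consider any sum
\begin{equation}\label{chaos}
F=\sum_{T\subseteq J,\ |T|=j}\ \sum_{a\in\{1,2,3\}^T}\Big(\prod_{i\in T}\xi_{i,a_i}\Big)O_{T,a},
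\end{equation}
where the $O_{T,a}$ are deterministic matrices of a common dimension at most $2^k$, with $\|O_{T,a}\|\le1$. We claim that
\begin{equation}\label{chaosbound}
\tn F^2\le4^{k/p}\binom mj(144p)^j .
\end{equation}
This is clear if $j=0$ or $m<j$. Otherwise let $i=\max J$ and write $F=F_0+\sum_{a=1}^3\xi_{i,a}F_a$. Here $F_0$ and the $F_a$ are sums of the form \eqref{chaos} over $J\setminus\{i\}$, of degrees $j$ and $j-1$ respectively. They are determined by $\mathcal{F}_{i-1}$. Observation~\ref{noise} and Lemma~\ref{smooth} give
\[
\tn F^2\le\tn{F_0}^2+p\Big(4\sum_{a=1}^3\tn{F_a}\Big)^2 .
\]
Induction on $m$ and Pascal's identity prove \eqref{chaosbound}.

For $1\le j\le k$, choose $p=2k/j$. Using $\binom mj\ge(m/j)^j$, we obtain
\begin{equation}\label{chaos2}
\binom mj^{-1}\E\|F\|\le\binom mj^{-1/2}\Big(\frac{576k}{j}\Big)^{j/2}\le\Big(\frac{576k}{m}\Big)^{j/2}.
\end{equation}

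Now choose Hermitian $O_S$ with $\|O_S\|\le1$ and $\tr(O_S\,\E y_S^{(j)})=\|\E y_S^{(j)}\|_1$. For each set $Q$ of size $k-j$, define a random matrix on $Q$ by
\[
F_Q=\sum_{T\subseteq[n]\setminus Q,\ |T|=j}\tr_T\big[O_{Q\cup T}(w_T\otimes I)\big].
\]
By \eqref{ptr} and $\|P_a/2\|_1=1$, this has the form \eqref{chaos} with $m=n-k+j\ge n/2$. Counting pairs $T\subseteq S$ by first choosing $Q=S\setminus T$ gives
\[
\Av_S\big\|\E y_S^{(j)}\big\|_1=\binom kj\binom mj^{-1}\Av_{|Q|=k-j}\E\tr(u_QF_Q).
\]
Since $u_Q$ is a density matrix, $\tr(u_QF_Q)\le\|F_Q\|$ for every outcome. The lemma follows from \eqref{chaos2} and $1152<34^2$.
\end{proof}

\section{Typical Overlapping Tomography}

This section proves Theorem~\ref{main}, starting with the lower bound.

\subsection{Joint Measurement Lower Bound}

We construct a mixture of $2^k$ product states. Many of its marginals carry one unknown sign on each of the $k2^{k-1}$ edges of the hypercube $\{0,1\}^k$, and we apply Assouad's method to these signs.

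Let $\eps\le\eps_0=1/20000$, and put
\[
\theta=50\eps\le\frac1{400},\qquad\alpha=\frac\theta{\sqrt k},\qquad\beta=\sqrt{1-\alpha^2}.
\]
Choose $g_1,\dots,g_n\in\mathbb{F}_2^k$ and signs $z_{r,i}\in\{\pm1\}$, for $r\in\mathbb{F}_2^k$ and $i\in[n]$, all independent and uniform. With $x_{r,i}=g_i\cdot r\in\{0,1\}$, let
\[
\ket{\psi_r}=\bigotimes_{i=1}^n\big(\beta\ket{x_{r,i}}+z_{r,i}\,\alpha\ket{1-x_{r,i}}\big),\qquad
\rho=2^{-k}\sum_r\ket{\psi_r}\bra{\psi_r}.
\]
A solution to Problem~\ref{prob} must also succeed with probability at least $9/10$ on this random state.

The vectors $(g_i)_{i\in S}$ form a basis with probability $\prod_{j=1}^k(1-2^{-j})>0.288$. Condition on $S$ and the $g_i$, and suppose this event holds. We may then relabel each $r$ by the string $x=(x_{r,i})_{i\in S}$, which ranges over $\{0,1\}^S$. Write $x^i$ for $x$ with bit $i$ flipped. The pairs $(x,i)$ with $x$ of even weight and $i\in S$ correspond bijectively to the $m=k2^{k-1}$ edges $\{x,x^i\}$. Let $z\in\{\pm1\}^m$ collect their signs, and condition on all other signs. The marginal is now a function $\rho_S(z)$.

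\begin{observation}\label{sep}
If $z$ and $z'$ differ in at least $m/8$ places, then $\|\rho_S(z)-\rho_S(z')\|_1>2\eps$.
\end{observation}
\begin{proof}
The component labelled $x$, restricted to $S$, is the vector
\[
\beta^k\ket x+\beta^{k-1}\alpha\sum_{i\in S}z_{x,i}\ket{x^i}+\ket{\zeta},
\]
where $\ket\zeta$ contains the strings with two or more flips. The squared length of $\ket\zeta$ is at most $\binom k2\alpha^4\le\theta^4/2$. The last two terms together have squared length $1-\beta^{2k}\le\theta^2$. Hence the projector onto this vector equals
\[
\beta^{2k}\ket x\bra x+\beta^{2k-1}\alpha\sum_{i\in S}z_{x,i}\big(\ket{x^i}\bra x+\ket x\bra{x^i}\big)
\]
up to an error of trace norm at most $(\sqrt2+1)\theta^2\le3\theta^2$. Only the even components depend on $z$, and they are half of the total. Therefore
\[
\big\|\rho_S(z)-\rho_S(z')-2^{1-k}\beta^{2k-1}\alpha A\big\|_1\le3\theta^2,
\]
where $A$ is a signed adjacency matrix of the edges on which $z$ and $z'$ differ.

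We have $\tr A^2\ge k2^k/8$. There are at most $3k^2$ closed walks of length four from a vertex of the hypercube, so $\tr A^4\le3k^22^k$. H\"older's inequality gives
\[
\|A\|_1\ge\frac{(\tr A^2)^{3/2}}{(\tr A^4)^{1/2}}\ge\frac{\sqrt k\,2^k}{40}.
\]
Thus $\|\rho_S(z)-\rho_S(z')\|_1\ge(1-\theta^2)\theta/20-3\theta^2>\theta/25=2\eps$.
\end{proof}

Given the output $\sigma_S$, let $\hat z$ minimize $\|\rho_S(\hat z)-\sigma_S\|_1$, and let $H$ be the Hamming distance between $z$ and $\hat z$. By Observation~\ref{sep}, an $\eps$-accurate output implies $H<m/8$.

On the other hand, consider the purification $2^{-k/2}\sum_r\ket r\ket{\psi_r}$ of $\rho$. Flipping one sign produces a vector whose overlap with the original is $1-2\alpha^2/2^k$. By the Helstrom bound, any joint measurement on $N$ copies guesses that sign wrongly with probability at least
\[
\frac12-\frac12\sqrt{1-(1-2\alpha^2/2^k)^{2N}}\ \ge\ \frac12-\sqrt{N\alpha^2/2^k},
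\]
even if all other signs are known.

Suppose that $N\le2^k/(2500\alpha^2)$. Then $\E H\ge0.48m$. Since $H\le m$, this gives $\Pr[H\ge m/8]>0.4$. Removing the conditioning, the failure probability exceeds $0.288\cdot0.4>1/10$. Hence
\[
N>\frac{2^k}{2500\alpha^2}=\frac{k2^k}{2500^2\eps^2},
\]
which proves Theorem~\ref{main}(b).

\subsection{Pauli Measurement Upper Bound}

We now analyze Algorithm~\ref{alg}, with $C=3000$. Define $u_{t,i}$ and $w_{t,i}$ for each copy $t$ as in the Preliminaries, so that $Y=U+W$. We first show that the unknown array $U$ is feasible in Step 3.

\begin{observation}\label{feasible}
With probability at least $1-\delta/4$,
\begin{equation}\label{good}
\|W\|\le3\qquad\text{and}\qquad\|W^\T Y\|\le10 .
\end{equation}
\end{observation}
\begin{proof}
Reveal the outcomes in the order $i=1,\dots,n$, on all copies at once. Given the past, the matrices $w_{1,i},\dots,w_{N,i}$ are independent with mean zero, and every $u_{s,i}$ is fixed. Hence $\tr(w_{t,i}u_{s,i})$ is a martingale difference sequence in $i$ for all $t,s$. So is $\tr(w_{t,i}w_{s,i})$ when $t\ne s$.

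For $A=\frac12(a_0I+a\cdot P)$ we have $\tr(w_{t,i}A)=\frac12\xi_{t,i}\cdot a$. By Observation~\ref{noise}, the second moments of the two kinds of differences are at most $3/4$ and $27/4$. Consequently
\[
\E\Big[\sum_{t,s}\langle w_t,u_s\rangle^2+\sum_{t\ne s}\langle w_t,w_s\rangle^2\Big]\le\frac{30N^2}{4n}\le\frac\delta4 .
\]
With probability at least $1-\delta/4$, the quantity in brackets is at most $1$. In that case $W^\T U$ and the off-diagonal part of $W^\T W$ have operator norm at most $1$. The diagonal entries of $W^\T W$ are at most $8$. So $\|W^\T W\|\le9$, and $\|W^\T Y\|\le\|W^\T U\|+\|W^\T W\|\le10$.
\end{proof}

Under \eqref{good}, $U$ satisfies both constraints with slack $1$. Also $\|Y\|\le\sqrt{5N}$, so moving every Bloch vector of $U$ by at most a small constant times $1/N$ preserves both constraints. After shrinking the Bloch vectors slightly, we see that the feasible set contains a ball of radius $\Omega(1/N)$ in Bloch coordinates. The ellipsoid method therefore finds a feasible $V$ in time $\mathrm{poly}(n,N)$.

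The next lemma compares $V$ with $U$. Its bound is linear in $k$, which is what lets us match the lower bound.

\begin{lem}\label{gram}
Let $u_1,\dots,u_N$ and $v_1,\dots,v_N$ be vectors of length at most $1$ in a real inner product space, forming the columns of $U$ and $V$. Then
\[
\Big|\sum_{t=1}^N\big(u_t^{\otimes k}-v_t^{\otimes k}\big)\Big|^2\le kN\Big(\|(U-V)^\T U\|+\|(U-V)^\T V\|\Big).
\]
\end{lem}
\begin{proof}
Let $\Delta$ be the sum on the left and let $G=(U-V)^\T U$. Factoring $\langle u_t,u_s\rangle^k-\langle v_t,u_s\rangle^k$ gives
\[
\Big\langle\Delta,\sum_su_s^{\otimes k}\Big\rangle
=\sum_{j=0}^{k-1}\sum_{t,s}G_{ts}\,\big\langle u_t^{\otimes j}\otimes v_t^{\otimes(k-1-j)},\,u_s^{\otimes(k-1)}\big\rangle .
\]
For any vectors $p_t,q_s$,
\[
\Big|\sum_{t,s}G_{ts}\langle p_t,q_s\rangle\Big|\le\|G\otimes I\|\Big(\sum_t|p_t|^2\Big)^{1/2}\Big(\sum_s|q_s|^2\Big)^{1/2}.
\]
Each of the $k$ terms is thus at most $N\|G\|$ in absolute value. In the same way, $|\langle\Delta,\sum_sv_s^{\otimes k}\rangle|\le kN\|(U-V)^\T V\|$. The difference of the two inner products is $|\Delta|^2$.
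\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Assume \eqref{good} and let $V$ be any feasible array. Since $U-V=(Y-V)-W$,
\[
\|U-V\|\le7,\qquad\|(U-V)^\T Y\|\le21 .
\]
Writing $U=Y-W$ and $V=Y-(Y-V)$, we get
\[
\|(U-V)^\T U\|\le21+7\cdot3=42,\qquad\|(U-V)^\T V\|\le21+7\cdot4=49 .
\]
A tuple of density matrices has length at most $1$ in the inner product \eqref{ip}. Lemma~\ref{gram} therefore applies, and written out it says
\[
\frac1{n^k}\sum_{i_1,\dots,i_k\in[n]}\Big\|\sum_t\Big(\bigotimes_{l=1}^ku_{t,i_l}-\bigotimes_{l=1}^kv_{t,i_l}\Big)\Big\|_2^2\le91kN .
\]
As $n\ge k^2$, at least half of the tuples $(i_1,\dots,i_k)$ have distinct entries. Discard the others. For $\hat\omega=\frac1N\sum_t\bigotimes_iu_{t,i}$ we obtain
\begin{equation}\label{e1}
\Av_S\|\sigma_S-\hat\omega_S\|_2^2\le\frac{182k}N .
\end{equation}

Let $\omega=\E\hat\omega$. Each $\hat\omega_S$ is an average of $N$ independent, identically distributed density matrices, so $\E\|\hat\omega_S-\omega_S\|_2^2\le1/N$. Combining this with \eqref{e1} and Markov's inequality,
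\[
\Pr\Big[\text{\eqref{good} holds and }\|\sigma_S-\omega_S\|_1>\frac\eps2\Big]
\le\frac{4\cdot2^k}{\eps^2}\cdot\frac{2(182k+1)}N\le\frac\delta2 .
\]

Finally, $\omega_S=\E y_S^{(0)}$. From $n\ge N^2$ we get $k\lambda\le34k^{3/2}/N\le17\eps\delta/C$. Lemma~\ref{structure} then gives
\[
\Av_S\|\rho_S-\omega_S\|_1\le e^{k\lambda}-1\le\frac{\eps\delta}8 .
\]
So $\|\rho_S-\omega_S\|_1>\eps/2$ with probability at most $\delta/4$. Together with Observation~\ref{feasible}, the three failure probabilities sum to at most $\delta$.
\end{proof}

\section{Dependence on the System Size}

\subsection{Local Measurement Lower Bound}

We prove Theorem~\ref{converse}. The construction uses the qubit states $\sqrt{1-q}\ket0\pm\sqrt q\ket1$ for small $q$. Their equal mixture has entropy of order $q\log(1/q)$, while a single-qubit measurement reveals only $\mathcal{O}(q)$ about the sign.

Put
\[
q=e^{-8\Lambda-2},\qquad L=q^{-qk/2}=e^{(4\Lambda+1)qk},\qquad
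K_1=\lceil2^k/L\rceil,\qquad K_2=\lfloor L/400\rfloor .
\]
Since $L\le e^{k/(2e)}\le2^k$, the product $K=K_1K_2$ is at most $2^k/200$. Take $k$ large enough that $K_2\ge L/800$ and $\Pr[\mathrm{Bin}(k,q)<qk/2]\le1/10$.

For $r\in[K_1]$, $h\in[K_2]$ and $i\in[n]$, choose independent uniform bits $x_{r,i}$ and signs $z_{r,h,i}$. Let $\psi_{r,h}$ be the projector onto
\[
\bigotimes_{i=1}^n\big(\sqrt{1-q}\,\ket{x_{r,i}}+z_{r,h,i}\sqrt q\,\ket{1-x_{r,i}}\big).
\]
Its average over the signs is the diagonal product state $\mu_r$ that flips each bit of $x_r$ with probability $q$. Define
\[
\mu=\frac1{K_1}\sum_r\mu_r,\qquad\tau=\frac1K\sum_{r,h}\psi_{r,h},\qquad\rho=\frac{\mu+\tau}2 .
\]

\begin{observation}\label{hidden}
Fix all bits and signs, and a pair $(r,h)$. Let $\rho'$ be obtained from $\rho$ by replacing $\psi_{r,h}$ with $\mu_r$. If
\begin{equation}\label{few}
N\le K_1K_2^2e^{-4qn}/100,
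\end{equation}
then the transcripts of an adaptive single-qubit scheme on $N$ copies of $\rho$ and of $\rho'$ have total variation distance at most $1/20$.
\end{observation}
\begin{proof}
First consider one qubit, with $x_{r,i}=0$ by symmetry. Refining a POVM can only increase the $\chi^2$ divergence, so let its elements be $\ket{\phi_o}\bra{\phi_o}$ with $\ket{\phi_o}=a_o\ket0+b_o\ket1$. The $\chi^2$ divergence of the outcome under $\psi_{r,h}$ from the outcome under $\mu_r$ is at most
\[
\sum_o\frac{4q(1-q)|a_o|^2|b_o|^2}{(1-q)|a_o|^2+q|b_o|^2}\le4q\sum_o|b_o|^2=4q .
\]

Now fix the outcomes on earlier copies, and let $p_A$ be the outcome distribution on the next copy if its state is $A$. Both $\psi_{r,h}$ and $\mu_r$ are product states. Summing over outcomes from the last measured qubit to the first gives
\[
1+\chi^2(p_{\psi_{r,h}}\|p_{\mu_r})\le(1+4q)^n .
\]
The map $A\mapsto p_A$ is linear and positive. Since $\rho-\rho'=(\psi_{r,h}-\mu_r)/(2K)$ and $\rho'\ge\mu_r/(2K_1)$,
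\[
\chi^2(p_\rho\|p_{\rho'})\le\frac{K_1}{2K^2}\,\chi^2(p_{\psi_{r,h}}\|p_{\mu_r})\le\frac{e^{4qn}}{2K_1K_2^2}.
\]
By the chain rule, the relative entropy of the two transcripts is at most $1/200$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
Suppose a scheme solves Problem~\ref{prob} and satisfies \eqref{few}. Let $\Pi$ project onto $K$ leading eigenvectors of $2\sigma_S-\mu_S$. It is a function of the transcript, $S$ and the bits $x_{r,i}$.

If $\sigma_S$ is $\eps$-accurate, then $2\sigma_S-\mu_S$ is within $2\eps$ of $\tau_S$ in trace norm, and $\tau_S$ has rank at most $K$. Comparing $\Pi$ with a rank-$K$ projector that contains the support of $\tau_S$ gives $\tr(\Pi\tau_S)\ge1-4\eps$. Averaging over all randomness,
\begin{equation}\label{large}
\E\tr(\Pi\tau_S)\ge0.9\cdot0.6=0.54 .
\end{equation}

If the scheme is run on $\rho'$ instead, its transcript is independent of the signs $(z_{r,h,i})_i$. In that experiment, $\tr(\Pi(\psi_{r,h})_S)$ and $\tr(\Pi(\mu_r)_S)$ have the same expectation. Both take values in $[0,1]$, so by Observation~\ref{hidden} their expectations in the true experiment differ by at most $0.1$. Averaging over $(r,h)$,
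\begin{equation}\label{swap}
\E\tr(\Pi\tau_S)\le\E\tr(\Pi\mu_S)+0.1 .
\end{equation}

Let $\nu_r$ be the part of $(\mu_r)_S$ with at least $qk/2$ flips, and let $\nu=K_1^{-1}\sum_r\nu_r$. Then $\mu_S-\nu$ is positive with trace at most $0.1$. Every eigenvalue of $\nu_r$ is at most $q^{qk/2}=1/L$. The $\nu_r$ are independent and satisfy $\E\nu_r\le2^{-k}I$. Hence
\[
\E\|\nu\|_2^2\le\frac1{K_1L}+2^{-k}\le2\cdot2^{-k}.
\]
It follows that $\E\tr(\Pi\mu_S)\le0.1+\sqrt{2K/2^k}\le0.2$. Together with \eqref{swap}, this contradicts \eqref{large}.

So \eqref{few} fails, and
\[
N>\frac{2^kL\,e^{-4q\Lambda k}}{100\cdot800^2}=\frac{(2e^q)^k}{100\cdot800^2}.
\]
For large $k$ this exceeds $(2+q)^k$.
\end{proof}

\subsection{Pauli Measurement Upper Bound for Smaller Systems}

To prove Theorem~\ref{small}, we cover the possible families of marginals by Maurey's sampling argument \cite{Pis}. We then select a member of the cover by the minimum-distance method of Yatracos \cite{Yat}.

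For families $\tau=(\tau_S)$, $\tau'=(\tau'_S)$ and $O=(O_S)$ of Hermitian $k$-qubit matrices, write
\[
d(\tau,\tau')=\Av_S\|\tau_S-\tau'_S\|_1,\qquad O(\tau)=\Av_S\tr(O_S\tau_S).
\]
Call $O$ a \emph{test} if $\|O_S\|\le1$ for all $S$. The snapshot family $y=(y_S)$ gives an unbiased estimate $O(y)$ of $O(\rho)$. Its variance is small because two random sets overlap little.

\begin{observation}\label{variance}
Every test satisfies $\E\,O(y)^2\le e^{8k^2/n}$.
\end{observation}
\begin{proof}
Fix $S,S'$ and condition on the outcomes in $J=S\cap S'$. By \eqref{ptr},
\[
\tr(O_Sy_S)=\tr(Ay_{S\setminus J}),\qquad\tr(O_{S'}y_{S'})=\tr(A'y_{S'\setminus J}),
\]
where $A,A'$ are now fixed and have norm at most $3^{|J|}$. They act on disjoint sets of qubits. The conditional mean of the product is therefore the expectation of $A\otimes A'$ in the conditional state, which is at most $9^{|J|}$. Thus
\[
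\E\,O(y)^2\le\Av_{S,S'}9^{|S\cap S'|}=\Av_S\sum_{T\subseteq S}8^{|T|}\Pr_{S'}[T\subseteq S']\le\Big(1+\frac{8k}n\Big)^k.\qedhere
\]
\end{proof}

\begin{prop}\label{general}
Let $n\ge2k$, $\lambda=34\sqrt{k/n}$ and $\eta=\eps\delta/44$. Suppose that $0\le\ell\le k$ satisfies $\sum_{j>\ell}\binom kj\lambda^j\le\eta$, and let $B=\sum_{j\le\ell}\binom kj4^j$. Then random Pauli measurements solve Problem~\ref{prob} with
\[
N=\mathcal{O}\big(2^kB^2e^{8k^2/n}\,n\,\eta^{-4}\log(kB/\eta)\big).
\]
\end{prop}
\begin{proof}
Let $a_S=\sum_{j\le\ell}y_S^{(j)}$. Lemma~\ref{structure} gives $d(\rho,\E a)\le\eta$.

Put $\kappa=\eta/(kB)$, and fix a trace-norm $\kappa$-net of the qubit states with at most $(3/\kappa)^3$ points. Round each $u_i$ to a point $u_i'$ of this net. Define $a'$ like $a$, with $u'_i$ and $y_i-u'_i$ in place of $u_i$ and $w_i$. These factors again have trace norms at most $1$ and $4$, so $\|a'_S\|_2\le\|a'_S\|_1\le B$. Replacing one factor at a time gives $\|a_S-a'_S\|_1\le k\kappa B=\eta$.

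The family $a'$ is determined by the list $(y_i,u_i')_{i\le n}$. It therefore lies in a set of at most $(162/\kappa^3)^n$ families that does not depend on $\rho$. Let $\mathcal{C}$ consist of all averages of $M=\lceil2^kB^2/\eta^2\rceil$ members of this set, with repetitions allowed. Then
\[
\log|\mathcal{C}|\le Mn\log(162/\kappa^3).
\]
The average of $M$ independent copies of $a'$ has expected $d$-distance at most $(2^kB^2/M)^{1/2}\le\eta$ from $\E a'$. Hence some $\tau^*\in\mathcal{C}$ satisfies $d(\tau^*,\rho)\le3\eta$.

For each pair $\tau,\tau'\in\mathcal{C}$, fix a test $O$ with $O(\tau)-O(\tau')=d(\tau,\tau')$. Apply the median-of-means estimator to each of these tests, using the same
\[
\mathcal{O}\big(e^{8k^2/n}\eta^{-2}\log(2|\mathcal{C}|/\delta)\big)
\]
copies. This number is within the stated bound. By Observation~\ref{variance} and a union bound, with probability at least $1-\delta/2$ all the estimates $\hat O$ satisfy $|\hat O-O(\rho)|\le\eta$. Assume this holds.

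Choose $\hat\tau\in\mathcal{C}$ to minimize $\max_O|O(\hat\tau)-\hat O|$. This maximum is at most $4\eta$ for $\tau^*$, and hence also for $\hat\tau$. The test for the pair $(\hat\tau,\tau^*)$ shows that $d(\hat\tau,\tau^*)\le8\eta$, so $d(\hat\tau,\rho)\le11\eta$. Let $\sigma_S$ be a density matrix nearest to $\hat\tau_S$ in trace norm. Then $d(\sigma,\rho)\le22\eta=\eps\delta/2$, and at most a $\delta/2$ fraction of the sets $S$ have error above $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{small}]
A solution by random Pauli measurements for $m$ qubits gives one for every $n\ge m$, with the same number of copies. Indeed, for each $S$ choose a uniformly random superset $T$ of size $m$, and compute $\sigma_S$ from the outcomes on $T$. For uniform $S$, the set $S$ is uniform within $T$ once $T$ is given. We may therefore apply Proposition~\ref{general} with any $m$ between $2k$ and $n$ in place of $n$.

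For (a), take $m=\lceil68^2k^3/\eta^2\rceil$ and $\ell=0$. Then $k\lambda\le\eta/2$, so the tail sum is at most $e^{\eta/2}-1\le\eta$. Also $B=1$ and $e^{8k^2/m}=\mathcal{O}(1)$, which gives the stated bound.

For (b), take $m=\min\{n,k^2\}$, so that $k/m\to0$ and $\lambda\to0$. Let
\[
\ell=\lceil3k\lambda+\log_2(1/\eta)\rceil=o(k).
\]
The tail sum is at most $2^{-\ell}(1+2\lambda)^k\le2^{-\ell}e^{2k\lambda}\le\eta$. Each of $B\le(4ek/\ell)^\ell$, $e^{8k^2/m}$ and $m$ is $2^{o(k)}$, so $N=2^{k+o(k)}$.
\end{proof}

\section{Discussion}

In a large system, the factor $10^k$ in overlapping tomography is forced only by exceptional marginals. If a small constant fraction may be missed, the three bases $10$, $8$ and $4$ of single-qubit, single-copy and joint tomography all become $2$. Yu's conclusion that Pauli measurements match joint measurements, proved for all marginals at constant $k$, then holds for typical marginals with a constant independent of $k$. The results concern uniformly random subsets and give no improvement for a prescribed sparse family, such as neighbouring qubits on a lattice.

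Two questions remain open. We proved the rate $k2^k/\eps^2$ only for $n$ exponential in $k$, and we do not know whether it holds for $n=\mathrm{poly}(k/\eps)$. Also, Theorem~\ref{converse} covers only single-qubit schemes, so entangled measurements might reach the base $2$ at a bounded ratio $n/k$.

\end{document}
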